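\documentclass[reqno,centertags]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\DeclareMathOperator{\UNIF}{UNIF}
\DeclareMathOperator{\Pois}{Pois}
\DeclareMathOperator{\Cau}{Cauchy}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\T}{\mathbb T}
\newcommand{\D}{\mathbb D}
\newcommand{\R}{\mathbb R}
\newcommand{\K}{\mathcal K}
\newcommand{\I}{\mathcal I}
\newcommand{\LL}{\mathcal L}
\newcommand{\ii}{{\mathrm i}}
\newcommand{\jj}{{\mathsf j}}
\newcommand{\HS}{{\mathrm{HS}}}
\newcommand{\mm}{\mathfrak m}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}
\title{A determinantal Poisson sum rule}
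\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Sum rules, relative entropy, Nevanlinna--Pick algorithm, matrix measures, Fredholm determinant, canonical systems.}
\subjclass{42C05, 30E05, 47B10, 34L40}

\begin{abstract}
The Poisson sum rule of Gamboa, Nagel and Rouault computes the relative entropy of a Poisson measure with respect to a measure $\nu$ on the unit circle from the Nevanlinna--Pick parameters of $\nu$, when all interpolation nodes lie at the pole of the Poisson kernel. We remove this restriction. For nontrivial matrix measures of any finite size, any pole and any non-Blaschke sequence of nodes, the entropy equals $\log\det(I+\Gamma^*\Gamma)$, where $\Gamma$ is an explicit triangular matrix built from the parameters. For every Blaschke sequence the identity fails for some measure, but its right hand side still gives the least entropy compatible with the parameters, up to a factor $2$. In the scalar case we deduce a sum rule for every reference measure with a positive continuous density. We also extend the identity to a continuum of nodes at a boundary point. This expresses the entropy of a $2\times2$ limit point canonical system as a Fredholm determinant written in terms of its Hamiltonian.
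\end{abstract}

\maketitle

\section{Introduction}

A probability measure $\nu$ on the unit circle $\T$ can be encoded by a sequence of numbers in many ways. The Schur algorithm, which interpolates repeatedly at the origin, produces the Verblunsky coefficients (V-coefficients) $\alpha_0,\alpha_1,\dots$. The Nevanlinna--Pick algorithm interpolates at prescribed nodes $\zeta_1,\zeta_2,\dots$ of the unit disk $\D$ and produces parameters $\gamma_1,\gamma_2,\dots$. These determine $\nu$ as soon as
\begin{equation}\label{nonB}
\sum_{k=1}^\infty(1-|\zeta_k|)=\infty ,
\end{equation}
and they are the recursion coefficients of the orthogonal rational functions of $\nu$, see \cite{BGHN,BKLO}.

A sum rule recovers from such a sequence the Kullback--Leibler divergence $\K(\sigma|\nu)$, where $\sigma$ is a fixed reference measure. The divergence forms the spectral side of the rule, and the other member is its coefficient side. The prototype is the Szeg\H o--Verblunsky formula for the uniform measure,
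\begin{equation}\label{SV}
\K(\UNIF|\nu)=-\sum_{k=0}^\infty\log(1-|\alpha_k|^2).
\end{equation}
Its history is told in \cite{Simon}, and its matrix version goes back to \cite{DGK}. Since nothing cancels on the right, \eqref{SV} yields a criterion for the finiteness of the left side, which Simon calls a \emph{gem}.

Gamboa, Nagel and Rouault \cite{GNR} transported \eqref{SV} by the M\"obius map $m_\zeta(z)=(z-\zeta)/(1-\bar\zeta z)$. The reference measure becomes the Poisson measure with pole $\zeta\in\D$, and their Theorem 6.2 reads
\begin{equation}\label{GNRrule}
\K(\Pois(\zeta)|\nu)=-\log\big(1-|m_{\bar\zeta}(\gamma_1)|^2\big)-\sum_{k=2}^\infty\log(1-|\gamma_k|^2),
\end{equation}
provided that $\zeta_k=\zeta$ for all $k$. Each pole thus needs its own sequence of parameters.

Other expressions of this entropy are known. Bessonov and Denisov \cite{BD1} write it through the values at $\zeta$ of the Schur iterates, each of which involves a whole tail of the V-coefficients; this is the origin of a second Poisson sum rule, \cite[Proposition 6.3]{GNR}. For general nodes there are the entropy formula of Arov and Krein \cite{AK} and the product formulas for reproducing kernels in \cite{DD,BGHN}. They require solving the recursion at the point $\zeta$. Szeg\H o asymptotics with nodes approaching $\T$ were obtained in \cite{BKLO}, under regularity assumptions on $\nu$.

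Our main result is that, under \eqref{nonB}, every nontrivial $d\times d$ matrix probability measure satisfies
\begin{equation}\label{intro}
\K(\Pois(\zeta)|\nu)=\log\det(I+\Gamma^*\Gamma)\qquad\text{for all }\zeta\in\D .
\end{equation}
The entry $\Gamma_{kl}$ is an explicit weight times a corner of the product of the M\"obius matrices of $\gamma_{k+1},\dots,\gamma_l$. When $d=1$ and all nodes equal $\zeta$, only one diagonal of $\Gamma$ survives and \eqref{intro} reduces to \eqref{GNRrule}. More precisely, we prove the following.
\begin{itemize}
\item The sum rule \eqref{intro} holds for all nontrivial $\nu$ if and only if the nodes satisfy \eqref{nonB} (Theorem \ref{main}). The corresponding gem is that $\Gamma$ be Hilbert--Schmidt (Corollary \ref{gem}).
\item Without \eqref{nonB}, the coefficient side gives the least entropy among the measures with the prescribed parameters, up to a factor $2$ and also up to an additive term $d\log 2$ (Theorem \ref{blaschke}).
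\item For $d=1$, mixing the poles gives a sum rule for every reference measure with a positive continuous density (Proposition \ref{mixture}). Its coefficient side is the integral of a difference, so it is not termwise nonnegative.
\item The identity extends to $2\times2$ canonical systems in the limit point case (Theorem \ref{canon}).
\end{itemize}

For canonical systems, Bessonov and Denisov \cite{BD2} bounded the entropy from above and below by a functional of the Hamiltonian. Damanik, Eichinger and Yuditskii \cite{DEY} asked for an identity behind these inequalities, and found one after passing to the Arov gauge. Theorem \ref{canon} is an identity for the Hamiltonian itself.

The scheme of the proof, a step-by-step formula followed by semicontinuity of the entropy, is that of Killip and Simon \cite{KS} and of \cite{AK,DEY}. The new ingredient is the determinant identity of Lemma \ref{key}.

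Section \ref{s:NP} recalls the algorithm. The sum rules on the circle are stated in Section \ref{s:rules}, and Section \ref{s:gate} passes to other reference measures and to the real line. The three theorems are proved in Section \ref{s:proofs}. Two standard lemmas are placed in Section \ref{s:app}.

\section{The Nevanlinna--Pick algorithm}\label{s:NP}

\subsection{Matrix M\"obius maps}
Fix $d\ge1$ and let $\jj=\diag(I,-I)$, with blocks of size $d$. A $2d\times2d$ matrix $T$ is \emph{$\jj$-unitary} if $T^*\jj T=\jj$, or equivalently $T\jj T^*=\jj$. Then $T_{22}T_{22}^*=I+T_{21}T_{21}^*$, so $\|T_{22}^{-1}T_{21}\|<1$. Hence $q=T_{21}x+T_{22}$ has a uniformly bounded inverse as $x$ runs over the $d\times d$ contractions. The map
\[
T[x]=(T_{11}x+T_{12})(T_{21}x+T_{22})^{-1}
\]
is therefore Lipschitz on the contractions, and
\begin{equation}\label{moeb}
T\begin{pmatrix}x\\ I\end{pmatrix}=\begin{pmatrix}T[x]\\ I\end{pmatrix}q,
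\qquad I-x^*x=q^*\big(I-T[x]^*T[x]\big)q .
\end{equation}
For a strict contraction $\gamma$, that is $\|\gamma\|<1$, put
\[
V(\gamma)=\begin{pmatrix}I&\gamma\\ \gamma^*&I\end{pmatrix}
\begin{pmatrix}(I-\gamma\gamma^*)^{-1/2}&0\\0&(I-\gamma^*\gamma)^{-1/2}\end{pmatrix}.
\]
This matrix is $\jj$-unitary, its inverse is $V(-\gamma)$, and $V(\gamma)[0]=\gamma$.

\subsection{Parameters of a measure}
Let $\mathcal M_1^d$ be the set of positive semidefinite $d\times d$ matrix measures on $\T$ with total mass $I$. The relation
\[
\int\frac{\xi+z}{\xi-z}\,d\nu(\xi)=\big(I+zf(z)\big)\big(I-zf(z)\big)^{-1}
\]
is a bijection between $\mathcal M_1^d$ and the Schur functions, that is, the analytic functions on $\D$ whose values are $d\times d$ contractions. The density $g_\nu$ of the absolutely continuous part of $\nu$ with respect to $\UNIF$ is the real part of the boundary value of this function. Thus, almost everywhere on $\T$,
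\begin{equation}\label{dens}
\det g_\nu=\frac{\det(I-f^*f)}{|\det(I-\xi f)|^2}.
\end{equation}

Given nodes $\zeta_k\in\D$, with repetitions allowed, let $b_k=-(|\zeta_k|/\zeta_k)m_{\zeta_k}$, and $b_k(z)=z$ if $\zeta_k=0$. This is the normalization of \cite{GNR}, and $b_k(0)=|\zeta_k|$. The algorithm is
\begin{equation}\label{algo}
f_1=f,\qquad \gamma_k=f_k(\zeta_k),\qquad f_k=V(\gamma_k)[b_kf_{k+1}] .
\end{equation}
If $\|\gamma_k\|<1$, the Schwarz lemma shows that the last equation defines a Schur function $f_{k+1}$. We call $\nu$ \emph{nontrivial} if $\|\gamma_k\|<1$ for all $k$. By the maximum principle, all values $f_k(z)$ with $z\in\D$ are then strict contractions. For $d=1$, nontrivial means that the support is infinite.

If instead $\|\gamma_k\|=1$ at some step, the maximum principle gives $\det(I-f_k^*f_k)=0$ on $\T$. Then $\det g_\nu=0$ by \eqref{moeb} and \eqref{dens}, and the entropy below is infinite.

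\section{Reference measures and sum rules}\label{s:rules}

\subsection{The spectral side}
The measure $\Pois(\zeta)$ has density $P_\zeta(\xi)=(1-|\zeta|^2)/|\xi-\zeta|^2$ with respect to $\UNIF$. For $\nu\in\mathcal M_1^d$ we set
\[
\K(\Pois(\zeta)|\nu)=-\int\log\det(g_\nu/P_\zeta)\,d\Pois(\zeta).
\]
For $d=1$ this is the Kullback--Leibler divergence.

\subsection{The coefficient side}
Write $b_k(\zeta)=r_k\omega_k$ with $r_k\in[0,1)$ and $|\omega_k|=1$, taking $\omega_k=1$ if $r_k=0$. Put $r_0=0$ and $\Omega_k=\diag(\omega_kI,I)$. Define the $\jj$-unitary matrices
\begin{equation}\label{defA}
A_1=V(-\bar\zeta I)V(\gamma_1)\Omega_1,\qquad A_k=V(\gamma_k)\Omega_k\quad(k\ge2).
\end{equation}
For $0\le k<l$ let
\begin{equation}\label{defG}
\pi_{kl}=(1-r_k)\,r_{k+1}\cdots r_{l-1}\,(1-r_l),\qquad
\Gamma_{kl}=\sqrt{\pi_{kl}}\;(A_{k+1}\cdots A_l)_{12},
\end{equation}
and let $\Gamma_{kl}=0$ for $k\ge l$. This defines the block matrix $\Gamma=(\Gamma_{kl})_{k\ge0,\,l\ge1}$ and its sections $\Gamma_n=(\Gamma_{kl})_{0\le k<n,\,1\le l\le n}$. The coefficient side is
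\[
\I_\zeta(\gamma)=\log\det(I+\Gamma^*\Gamma),
\]
where the Fredholm determinant is taken to be $+\infty$ if $\Gamma$ is not Hilbert--Schmidt.

To write it as a series, start from $(C_0,D_0)=(0,I)$ and $S_0=I$, and define $d\times d$ matrices by
\begin{equation}\label{defS}
(C_n,D_n)=(r_{n-1}C_{n-1},\,D_{n-1})A_n,\qquad
S_n=r_nS_{n-1}+(1-r_n)D_nD_n^* .
\end{equation}

\subsection{Statement of the sum rules}
The proofs of the next two theorems are given in Section \ref{s:proofs}.

\begin{theorem}\label{main}
Let $d\ge1$ and $\zeta\in\D$. If the nodes satisfy \eqref{nonB}, then for every nontrivial $\nu\in\mathcal M_1^d$,
\begin{equation}\label{SR}
\K(\Pois(\zeta)|\nu)=\log\det(I+\Gamma^*\Gamma)=\sum_{n=1}^\infty\log\frac{\det S_n}{\det S_{n-1}}
\end{equation}
in $[0,\infty]$. The $n$-th term of the series is nonnegative and depends on $\nu$ only through $\gamma_1,\dots,\gamma_n$.

If the nodes do not satisfy \eqref{nonB}, there is a nontrivial $\nu\in\mathcal M_1^d$ with $\Gamma=0$ and $\K(\Pois(\zeta)|\nu)=\infty$.
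\end{theorem}

\begin{remark}
Let all nodes equal $\zeta$. Then all $r_k$ vanish, and the only nonzero blocks of $\Gamma$ are the $\Gamma_{k-1,k}=(A_k)_{12}$. For $d=1$,
\[
1+|\Gamma_{01}|^2=\frac1{1-|m_{\bar\zeta}(\gamma_1)|^2},\qquad
1+|\Gamma_{k-1,k}|^2=\frac1{1-|\gamma_k|^2}\quad(k\ge2),
\]
so \eqref{SR} becomes \eqref{GNRrule}.
\end{remark}

\begin{remark}
The weights have a probabilistic meaning. Keep the index $0$, and keep each $k\ge1$ independently with probability $1-r_k$. Then $\pi_{kl}$ is the probability that $k$ and $l$ are consecutive kept indices. Since
\begin{equation}\label{rk}
1-r_k^2=\frac{(1-|\zeta|^2)(1-|\zeta_k|^2)}{|1-\bar\zeta_k\zeta|^2},
\end{equation}
condition \eqref{nonB} says that infinitely many indices are kept almost surely.
\end{remark}

Applying $1+\sum t_i\le\prod(1+t_i)\le\exp\sum t_i$ to the eigenvalues of $\Gamma^*\Gamma$, we get the gem.

\begin{corollary}\label{gem}
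Assume \eqref{nonB}, let $\nu\in\mathcal M_1^d$ be nontrivial, and put
\[
W=\sum_{0\le k<l}\pi_{kl}\,\big\|(A_{k+1}\cdots A_l)_{12}\big\|_{\HS}^2 .
\]
Then $\log(1+W)\le\K(\Pois(\zeta)|\nu)\le W$. In particular, $\log\det g_\nu$ is integrable if and only if $W<\infty$.
\end{corollary}

These bounds contain no constant depending on $d$, on the pole or on the nodes. They are optimal as functions of $W$: in \eqref{SV}, take one nonzero coefficient, or many small ones.

When \eqref{nonB} fails, the parameters need not determine the entropy. They still determine its minimum, which the determinant estimates.

\begin{theorem}\label{blaschke}
Let $\zeta\in\D$, let the nodes be any sequence in $\D$, and let $\gamma=(\gamma_k)_{k\ge1}$ be strict contractions. The set $\mathcal N(\gamma)\subset\mathcal M_1^d$ of measures with parameters $\gamma$ is nonempty, and
\[
\I_\zeta(\gamma)\le\min_{\nu\in\mathcal N(\gamma)}\K(\Pois(\zeta)|\nu)\le
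\min\big\{2\I_\zeta(\gamma),\ \I_\zeta(\gamma)+d\log2\big\}.
\]
\end{theorem}

\section{Gateways}\label{s:gate}

Throughout this section $d=1$.

\subsection{From $\Pois$ to $\UNIF$}
For $\zeta=0$ we have $r_k=|\zeta_k|$ and $A_k=V(\gamma_k)$. Under \eqref{nonB}, the Szeg\H o integral of $\nu$ therefore depends only on its parameters and on the moduli of the nodes.

For example, let $|\zeta_k|=k/(k+1)$, so that $\pi_{kl}=1/(l(l+1))$. Take real parameters $\gamma_k=\tanh(\theta_k-\theta_{k-1})$, with $\theta_0=0$. Then
\[
\Gamma_{kl}=\frac{\sinh(\theta_l-\theta_k)}{\sqrt{l(l+1)}}\qquad(0\le k<l).
\]
If $\theta_k-\theta_{k-1}=1/k$, then $\theta_l-\theta_k\ge1/2$ for $k\le l/2$. So the entropy is infinite although $\gamma\in\ell^2$. If $\theta_k=1$ when $k$ is a power of $2$ and $\theta_k=0$ otherwise, then $W\le2\sinh^2(1)\sum_{j\ge0}(2^j+1)^{-1}$. So the entropy is finite although $\gamma_k\not\to0$. Hence the condition $\gamma\in\ell^2$, which is the gem of \eqref{GNRrule}, is neither necessary nor sufficient for these nodes.

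\subsection{From $\Pois$ to other reference measures}
In Theorem \ref{main}, one sequence of parameters serves for all poles. For instance, if all nodes are $0$ and $\zeta=re^{\ii\theta}\ne0$, then $\gamma_k=\alpha_{k-1}$, $r_k=r$ and $\omega_k=e^{\ii\theta}$ for $k\ge1$. We may thus average over the pole, in the spirit of the formula for mixtures in \cite[Proposition 8.2]{GNR}.

\begin{proposition}\label{mixture}
Assume \eqref{nonB}. Let $\sigma=\int\Pois(\zeta)\,d\lambda(\zeta)$, where $\lambda$ is a probability measure on $\D$. Then for every nontrivial $\nu\in\mathcal M_1^1$,
\[
\K(\sigma|\nu)=\int_\D\big(\I_\zeta(\gamma(\nu))-\I_\zeta(\gamma(\sigma))\big)\,d\lambda(\zeta).
\]
Every probability measure $\sigma$ with a positive continuous density has this form.
\end{proposition}

\begin{proof}
The density $g_\sigma=\int P_\zeta\,d\lambda(\zeta)$ is bounded below by a positive constant. So $\sigma$ is nontrivial and $\log g_\sigma$ is integrable. By Theorem \ref{main}, the integrand equals $\int\log(g_\sigma/g_\nu)\,d\Pois(\zeta)$. The negative part of $\log(g_\sigma/g_\nu)$ is at most $g_\nu/g_\sigma$, which is $\sigma$-integrable. The Fubini--Tonelli theorem now gives the formula. The last assertion is Lemma \ref{BW}.
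\end{proof}

\subsection{From the circle to canonical systems}\label{s:can}
The Cayley map carries $\D$ to the upper half-plane and $\UNIF$ to $\Cau(dx)=dx/(\pi(1+x^2))$. A canonical system plays the role of the algorithm \eqref{algo} with a continuum of nodes at the boundary point $\infty$.

Let $H$ be a locally integrable function on $[0,\infty)$ whose values are nonzero real positive semidefinite $2\times2$ matrices. Assume the limit point condition $\int_0^\infty\tr H=\infty$. Let $Y$ solve
\[
J\,\partial_tY(t,z)=zH(t)Y(t,z),\qquad Y(0,z)=I,\qquad J=\begin{pmatrix}0&-1\\1&0\end{pmatrix}.
\]
For $\Im z>0$, the Weyl function is $\mm(z)=\lim_{t\to\infty}Y_{12}(t,z)/Y_{11}(t,z)$, and
\[
f=\frac{1+\ii\mm}{1-\ii\mm}
\]
is a Schur function of the half-plane.

Extend $H$ by $H=I$ on $(-\infty,0)$. Put $\delta=\sqrt{\det H}$ and $\tau(t)=\int_0^t\delta$. The matrix $H+\ii\delta J$ is positive semidefinite of rank one, so
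\[
H(t)+\ii\delta(t)J=u(t)u(t)^*
\]
for a measurable function $u:\R\to\mathbb C^2$. Define a kernel on $\R^2$ by
\[
\Gamma_H(s,t)=e^{\tau(s)-\tau(t)}\det\big(u(s),u(t)\big)\quad(s<t),\qquad \Gamma_H(s,t)=0\quad(s\ge t).
\]
Changing the phase of $u$ multiplies the corresponding operator on $L^2(\R)$ by unitaries on both sides, which does not affect the determinant below.

\begin{theorem}\label{canon}
For every $H$ as above,
\begin{equation}\label{SRcan}
-\int_\R\log(1-|f|^2)\,d\Cau=\log\det(I+\Gamma_H^*\Gamma_H),
\end{equation}
where the right side is $+\infty$ if the kernel is not square integrable.
\end{theorem}

\begin{remark}
The left side of \eqref{SRcan} is the entropy considered in \cite{DEY}. When $\mm(\ii)=\ii$ it equals $-\int\log\Im\mm\,d\Cau$, the entropy $\K_\mm$ of \cite{BD2}. As in Corollary \ref{gem}, it lies between $\log(1+W_H)$ and $W_H$, where
\begin{multline*}
W_H=\iint_{s<t}e^{2\tau(s)-2\tau(t)}\big(H_{11}(s)H_{22}(t)+H_{22}(s)H_{11}(t)\\
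-2H_{12}(s)H_{12}(t)-2\delta(s)\delta(t)\big)\,ds\,dt .
\end{multline*}
This should be compared with the bounds $c_1\K_\mm\le\widetilde\K\le c_2\K_\mm e^{c_2\K_\mm}$ of \cite[Theorem 1.2]{BD2}, where $\widetilde\K$ is a sum of local oscillations of $H$ and $c_1,c_2$ are unspecified absolute constants.
\end{remark}

\section{Proofs of Theorems \ref{main}, \ref{blaschke} and \ref{canon}}\label{s:proofs}

We abbreviate $\Delta(X)=\log\det(I+X^*X)=\log\det(I+XX^*)$. This quantity is continuous in the Hilbert--Schmidt norm and is at least $\log(1+\|X\|_\HS^2)$. If the columns of $X$ are split into two groups, $X=(X',X'')$, then $XX^*=X'X'^*+X''X''^*$, and so
\begin{equation}\label{cols}
\Delta(X')\le\Delta(X)\le\Delta(X')+\|X''\|_\HS^2 .
\end{equation}
In particular, $\Delta(\Gamma_n)$ increases to $\I_\zeta(\gamma)$, whether this limit is finite or not.

\subsection{A determinant identity}
The matrix $O$ in the next proof is the familiar unitary Hessenberg matrix of the theory of orthogonal polynomials \cite[Section 4.1]{Simon}. Here it is built from the nodes instead of the measure, and is then twisted by the matrices $A_k$.

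\begin{lemma}\label{key}
Let $n\ge1$, let $A_1,\dots,A_{n+1}$ be any $\jj$-unitary matrices, let $r_1,\dots,r_n\in[0,1]$, and let $r_0=r_{n+1}=0$. With the definitions \eqref{defG} and \eqref{defS},
\[
\Delta(\Gamma_{n+1})=2\log|\det D_{n+1}|,\qquad \Delta(\Gamma_n)=\log\det S_n .
\]
\end{lemma}

\begin{proof}
Put $c_k=\sqrt{r_k}$ and $s_k=\sqrt{1-r_k}$. By continuity we may assume $c_1,\dots,c_n>0$.

\emph{Step 1: An orthogonal matrix.}
Let $e_0,\dots,e_n$ be the standard basis of $\R^{n+1}$. Set $v_0=e_0$,
\[
o_l=s_lv_{l-1}-c_le_l,\qquad v_l=c_lv_{l-1}+s_le_l\qquad(1\le l\le n),
\]
and $o_{n+1}=v_n$. Each step replaces the orthonormal pair $(v_{l-1},e_l)$ by another orthonormal basis of the same plane. So the matrix $O$ with columns $o_1,\dots,o_{n+1}$ is orthogonal. Since $v_l=\sum_{k\le l}s_kc_{k+1}\cdots c_l\,e_k$, its entries are
\[
O_{kl}=\sqrt{\pi_{kl}}\quad(k<l),\qquad O_{ll}=-c_l,\qquad O_{kl}=0\quad(k>l),
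\]
where $0\le k\le n$ and $1\le l\le n+1$.

\emph{Step 2: Twisting.}
Let $G_0=I$ and $G_k=A_1\cdots A_k$. The matrix
\[
U=\diag(G_0^{-1},\dots,G_n^{-1})\,(O\otimes I_{2d})\,\diag(G_1,\dots,G_{n+1})
\]
preserves the form $\diag(\jj,\dots,\jj)$, because each of its three factors does. Its blocks are $U_{kl}=O_{kl}G_k^{-1}G_l$. Their $(1,2)$ corners form exactly $\Gamma_{n+1}$, since $U_{ll}$ is a multiple of the identity. Their $(2,2)$ corners form a square matrix $X$, with
\[
X_{kl}=\sqrt{\pi_{kl}}\,(A_{k+1}\cdots A_l)_{22}\quad(k<l),\qquad X_{ll}=-c_lI,\qquad X_{kl}=0\quad(k>l).
\]
The $(2,2)$ corners of the relation expressing that $U$ preserves the form give
\begin{equation}\label{XX}
X^*X=I+\Gamma_{n+1}^*\Gamma_{n+1}.
\end{equation}

\emph{Step 3: The determinant of $X$.}
Insert $(r_kC_k,D_k)=r_k(C_k,D_k)+(1-r_k)D_k\,(0,I)$ into \eqref{defS}. By induction,
\[
(C_l,D_l)=\sum_{k<l}(1-r_k)r_{k+1}\cdots r_{l-1}\,D_k\,(0,I)A_{k+1}\cdots A_l .
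\]
Let $\eta$ be the block row with entries $\eta_k=s_kc_{k+1}\cdots c_nD_k$, $0\le k\le n$. The second component of the last identity shows that
\[
\sum_{k<l}\eta_kX_{kl}=s_l\,c_l\cdots c_n\,D_l .
\]
For $l\le n$ this equals $c_l\eta_l=-\eta_lX_{ll}$. For $l=n+1$ it equals $D_{n+1}$. Hence
\begin{equation}\label{eta}
\eta X=(0,\dots,0,D_{n+1}).
\end{equation}
Replace the top block row of $X$ by $\eta X$. As $\eta_0=c_1\cdots c_nI$, this multiplies the determinant by $(c_1\cdots c_n)^d$. On the other hand, $(X_{kl})_{1\le k,l\le n}$ is block triangular with diagonal blocks $-c_lI$. So the new determinant is $\pm(c_1\cdots c_n)^d\det D_{n+1}$. Thus $|\det X|=|\det D_{n+1}|$, and \eqref{XX} gives the first identity.

\emph{Step 4: Removing the last column.}
By \eqref{XX} and Step 3, $X$ and $D_{n+1}$ are invertible. By \eqref{eta}, the last block row of $X^{-1}$ is $D_{n+1}^{-1}\eta$. Also $\eta\eta^*=S_n$, by \eqref{defS}. So the last diagonal block of $(X^*X)^{-1}$ has determinant $\det S_n/|\det D_{n+1}|^2$. The complementary principal block of $X^*X$ is $I+\Gamma_n^*\Gamma_n$. Jacobi's formula for complementary minors gives the second identity.
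\end{proof}

\subsection{The step-by-step formula}
For a contraction $x$ and a Schur function $h$, put
\[
\phi(x)=-\log\det(I-x^*x),\qquad \LL(h)=\int\phi(h)\,d\Pois(\zeta),
\]
both with values in $[0,\infty]$. The analytic function $\tr\log(I-zf)$ has imaginary part bounded by $d\pi/2$, so it belongs to $H^2$. Its real part is therefore the Poisson integral of its boundary values. Together with \eqref{dens} and $\int\log P_\zeta\,d\Pois(\zeta)=-\log(1-|\zeta|^2)$, this gives
\begin{equation}\label{KL}
\K(\Pois(\zeta)|\nu)=2\log\Big|\det\frac{I-\zeta f(\zeta)}{\sqrt{1-|\zeta|^2}}\Big|+\LL(f).
\end{equation}
By Lemma \ref{lsc}, the spectral side is thus lower semicontinuous under locally uniform convergence of Schur functions.

For a strict contraction $x$, let $\Gamma^{n,x}$ be the matrix $\Gamma_{n+1}$ computed with $A_{n+1}$ replaced by $V(x)$ and $r_{n+1}$ replaced by $0$. Its first $n$ block columns are those of $\Gamma_n$, completed by zeros.

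\begin{lemma}\label{step}
Let the nodes be arbitrary, let $\nu$ be nontrivial and let $n\ge1$. With $x=f_{n+1}(\zeta)$,
\begin{equation}\label{sbs}
\K(\Pois(\zeta)|\nu)=\Delta(\Gamma^{n,x})+\LL(f_{n+1})-\phi(x).
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{moeb} and \eqref{algo},
\[
V(\gamma_1)\diag(b_1I,I)\cdots V(\gamma_n)\diag(b_nI,I)\begin{pmatrix}f_{n+1}\\ I\end{pmatrix}=\begin{pmatrix}f\\ I\end{pmatrix}Q,
\]
where $Q$ and $Q^{-1}$ are bounded and analytic in $\D$. On $\T$ we have $|b_k|=1$, so $I-f_{n+1}^*f_{n+1}=Q^*(I-f^*f)Q$. Hence
\[
\LL(f)=\LL(f_{n+1})+2\log|\det Q(\zeta)| .
\]
Evaluate the first display at $\zeta$, and multiply it on the left by
$(0,I)V(-\bar\zeta I)=(1-|\zeta|^2)^{-1/2}(-\zeta I,I)$. By \eqref{defA} and \eqref{defS}, the result is
\[
r_nC_nx+D_n=\frac{I-\zeta f(\zeta)}{\sqrt{1-|\zeta|^2}}\,Q(\zeta).
\]
So \eqref{KL} becomes $\K(\Pois(\zeta)|\nu)=2\log|\det(r_nC_nx+D_n)|+\LL(f_{n+1})$. Finally, Lemma \ref{key} with $A_{n+1}=V(x)$ gives, for every strict contraction $x$,
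\begin{equation}\label{Dx}
\Delta(\Gamma^{n,x})=2\log|\det(r_nC_nx+D_n)|+\phi(x).
\end{equation}
This proves \eqref{sbs}.
\end{proof}

We draw two consequences. First, $\LL(f_{n+1})\ge\phi(x)$ by Lemma \ref{lsc}, and $\Delta(\Gamma^{n,x})\ge\Delta(\Gamma_n)$ by \eqref{cols}. Letting $n\to\infty$, we obtain for arbitrary nodes
\begin{equation}\label{lower}
\K(\Pois(\zeta)|\nu)\ge\I_\zeta(\gamma).
\end{equation}
Second, let $\nu^{n,x}$ be the measure obtained by running \eqref{algo} backwards from the constant $f_{n+1}\equiv x$, with the parameters $\gamma_1,\dots,\gamma_n$. It is nontrivial, with parameters $\gamma_1,\dots,\gamma_n,x,0,0,\dots$, and
\begin{equation}\label{BS}
\K(\Pois(\zeta)|\nu^{n,x})=\Delta(\Gamma^{n,x}).
\end{equation}

\subsection{Proof of Theorem \ref{main}}
By Lemma \ref{key}, $\log\det S_n=\Delta(\Gamma_n)$, and this sequence increases to $\I_\zeta(\gamma)$. This proves the second equality in \eqref{SR} and the assertions on the terms of the series.

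Assume \eqref{nonB}. In view of \eqref{lower}, it remains to show $\K(\Pois(\zeta)|\nu)\le\I_\zeta(\gamma)$ when $\Gamma$ is Hilbert--Schmidt. Let $w_l=\sum_k\|\Gamma_{kl}\|_\HS^2$, so that $\sum_lw_l<\infty$. By \eqref{rk}, $\sum_l(1-r_l)=\infty$. Therefore
\[
\liminf_{l\to\infty}\frac{w_l}{1-r_l}=0 .
\]
Take $x=\gamma_{n+1}$. The matrices $V(x)$ and $A_{n+1}$ have the same second block column. So the last block column of $\Gamma^{n,x}$ is that of $\Gamma_{n+1}$ divided by $\sqrt{1-r_{n+1}}$. By \eqref{BS} and \eqref{cols},
\begin{equation}\label{upper}
\K(\Pois(\zeta)|\nu^{n,\gamma_{n+1}})\le\I_\zeta(\gamma)+\frac{w_{n+1}}{1-r_{n+1}} .
\end{equation}

Let $f^{(n)}$ be the Schur function of $\nu^{n,\gamma_{n+1}}$. The maps $V(\gamma_k)[\,\cdot\,]$ are Lipschitz, so \eqref{algo} shows that $(f-f^{(n)})/(b_1\cdots b_n)$ is bounded in $\D$. The maximum principle then gives $\|f-f^{(n)}\|\le2|b_1\cdots b_n|$. By \eqref{nonB}, this tends to $0$ locally uniformly. Semicontinuity and \eqref{upper} yield the desired inequality.

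If \eqref{nonB} fails, the Blaschke product $B=\prod_kb_k$ converges. Take $f=V(\bar\zeta I)[BI]$. Then $\gamma_1=\bar\zeta I$, while $f_k=(\prod_{l\ge k}b_l)I$ and $\gamma_k=0$ for $k\ge2$. All the $A_k$ are block diagonal, so $\Gamma=0$. But $f$ is unitary almost everywhere on $\T$, so the entropy is infinite. \qed

\subsection{Proof of Theorem \ref{blaschke}}
Under locally uniform convergence of Schur functions whose first $k$ parameters are $\gamma_1,\dots,\gamma_k$, the iterates $f_1,\dots,f_{k+1}$ converge too, and the limit has the same first $k$ parameters. By Montel's theorem $\mathcal N(\gamma)$ is thus compact. Moreover, any sequence $\nu^{n,x_n}$ has a limit point, which lies in $\mathcal N(\gamma)$. So $\mathcal N(\gamma)$ is nonempty, the minimum is attained by semicontinuity, and the lower bound is \eqref{lower}.

For the upper bound, let $M_n=D_nD_n^*-r_n^2C_nC_n^*$, so that $M_0=I$. Since $A_n$ is $\jj$-unitary, $D_nD_n^*-C_nC_n^*=M_{n-1}$. Hence
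\[
D_nD_n^*\ge M_{n-1},\qquad M_n=r_n^2M_{n-1}+(1-r_n^2)D_nD_n^* .
\]
By induction $M_n\ge I$ and $D_nD_n^*\ge I$. Compare this recursion with that of $S_n$. As $r_n^2\le r_n$ and $1-r_n^2\le2(1-r_n)$, a second induction gives $M_n-I\le2(S_n-I)$. Since $2s-1\le\min(s^2,2s)$, it follows that
\begin{equation}\label{MS}
\det M_n\le\min\big\{(\det S_n)^2,\ 2^d\det S_n\big\}.
\end{equation}

Put $y_n=r_nD_n^{-1}C_n$. Then $M_n=D_n(I-y_ny_n^*)D_n^*$, so $x_n=-y_n^*$ is a strict contraction. This is the classical maximum entropy choice \cite{AK}. We have $r_nC_nx_n+D_n=D_n(I-y_ny_n^*)$, so \eqref{Dx} and \eqref{BS} give
\[
\K(\Pois(\zeta)|\nu^{n,x_n})=\log\det M_n .
\]
Now use \eqref{MS} and $\log\det S_n\le\I_\zeta(\gamma)$, and pass to a limit point. \qed

\subsection{Proof of Theorem \ref{canon}}
Here $d=1$, and $\LL(h)=\int\phi(h)\,d\Cau$ for a Schur function $h$ of the half-plane. Lemma \ref{lsc} applies to it through the Cayley map. Put
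\[
\Lambda=\frac1{\sqrt2}\begin{pmatrix}1&\ii\\1&-\ii\end{pmatrix},\qquad T(t,z)=\Lambda\,Y(t,z)^{\mathsf T}\Lambda^* .
\]
The matrix $\Lambda$ is unitary and $\Lambda(\ii J)\Lambda^*=-\jj$. We use two classical facts.
\begin{enumerate}
\item[(a)] (Weyl theory, see \cite{Remling}.) The entire function $T(t,\cdot)$ is $\jj$-unitary on $\R$. For $\Im z>0$ we have $|T_{21}|<|T_{22}|$, the map $x\mapsto T(t,z)[x]$ sends $\overline\D$ into itself, and $T(t,z)[x]\to f(z)$ as $t\to\infty$, uniformly in $x\in\overline\D$. Moreover $f=T(t,\cdot)[f_t]$, where $f_t$ is the Schur function of $H(t+\cdot)$.
\item[(b)] (Krein--de Branges formula, \cite[Theorem 39]{dB}, in the form used in \cite[Section 3]{DEY}.)
\[
\int\log|T_{22}(t,\cdot)|\,d\Cau=\log|T_{22}(t,\ii)|-\tau(t).
\]
\end{enumerate}
For any Schur function $h$, the function $1+hT_{21}/T_{22}$ has positive real part and is therefore outer. So \eqref{moeb} and (b) give
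\begin{equation}\label{sbscan}
\LL\big(T(t,\cdot)[h]\big)=2\log|T_{21}(t,\ii)h(\ii)+T_{22}(t,\ii)|-2\tau(t)+\LL(h).
\end{equation}

\emph{Step 1: Constant Hamiltonians.}
Let $Z(t)=e^{-\tau(t)}T(t,\ii)$. From $\partial_tY^{\mathsf T}=zY^{\mathsf T}HJ$ and $\ii HJ=uu^*(\ii J)-\delta I$ we get
\[
Z'=-Z\big((\Lambda u)(\Lambda u)^*\jj+2\delta I\big),\qquad (\Lambda u)^*\jj(\Lambda u)=-2\delta .
\]
If $\delta>0$, we can choose the phase of $u$ so that
\begin{equation}\label{point}
\Lambda u=\sqrt{2\delta}\;V(p)\begin{pmatrix}0\\1\end{pmatrix}
\end{equation}
for a unique $p=p(H)\in\D$. Every $p\in\D$ arises in this way: define $u$ by \eqref{point} with $\delta=1$, and let $H$ be the entrywise real part of $uu^*$. With \eqref{point}, the equation becomes $Z'=ZV(p)\diag(-2\delta,0)V(p)^{-1}$. Thus an interval of length $\ell$ on which $H$ is constant and positive definite multiplies $Z$ on the right by
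\begin{equation}\label{factor}
V(p)\diag(r,1)V(p)^{-1},\qquad r=e^{-2\delta\ell}.
\end{equation}

\emph{Step 2: The identity on a finite interval.}
Let $t>0$ and $x\in\D$. Let $H^{t,x}$ equal $H$ on $(-\infty,t]$, and equal a constant positive definite matrix with $p=x$ on $(t,\infty)$. We claim that
\begin{equation}\label{fincan}
\Delta(\Gamma_{H^{t,x}})=2\log|T_{21}(t,\ii)x+T_{22}(t,\ii)|-2\tau(t)+\phi(x).
\end{equation}
The right side equals $2\log|(Z(t)V(x))_{22}|$.

Suppose first that $H$ is constant and positive definite on each of the consecutive intervals $E_1,\dots,E_n$ of a partition of $(0,t)$. Add $E_0=(-\infty,0)$ and $E_{n+1}=(t,\infty)$. Let $\delta_k$ and $p_k$ be the values of $\delta$ and $p$ on $E_k$, so that $p_0=0$ and $p_{n+1}=x$. Put
\[
r_k=e^{-2\delta_k|E_k|},\qquad A_k=V(p_{k-1})^{-1}V(p_k).
\]
Then $r_0=r_{n+1}=0$, and \eqref{factor} shows that $(Z(t)V(x))_{22}=D_{n+1}$.

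The kernel vanishes on each $E_k\times E_k$. By \eqref{point} and $\det V(p)=1$, for $k<l$ its value at $(s,s')\in E_k\times E_l$ is
\[
-(\det\Lambda)^{-1}\sqrt{r_{k+1}\cdots r_{l-1}}\;(A_{k+1}\cdots A_l)_{12}\;\chi_k(s)\,\psi_l(s'),
\]
where
\[
\chi_k(s)=\sqrt{2\delta_k}\,e^{-\delta_k(\sup E_k-s)},\qquad
\psi_l(s')=\sqrt{2\delta_l}\,e^{-\delta_l(s'-\inf E_l)} .
\]
The squared norms of these functions in $L^2(E_k)$ and $L^2(E_l)$ are $1-r_k$ and $1-r_l$. Hence $\Gamma_{H^{t,x}}$ has the same nonzero singular values as the matrix $\Gamma_{n+1}$ of Lemma \ref{key}, and that lemma gives \eqref{fincan}.

In general, approximate $H$ in $L^1(0,t)$ and almost everywhere by positive definite step functions $H_n$. Then $T_n(t,\ii)\to T(t,\ii)$ by Gronwall's lemma. Also $\delta_n\to\delta$ in $L^1(0,t)$, because $\delta_n\le\tr H_n$. So $\tau_n\to\tau$ uniformly on $[0,t]$, and $u_nu_n^*\to uu^*$ in $L^1(0,t)$. Choose the phases so that $u^*u_n\ge0$. Then $|u_n-u|^2$ is at most the trace norm of $u_nu_n^*-uu^*$, whence $u_n\to u$ in $L^2(0,t)$. The kernels vanish on $(-\infty,0)^2$ and on $(t,\infty)^2$, and elsewhere they decay exponentially as $s\to-\infty$ or $s'\to\infty$. They therefore converge in $L^2(\R^2)$, and \eqref{fincan} follows.

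\emph{Step 3: The lower bound.}
Let $\Gamma_t$ be the kernel $\Gamma_H(s,s')$ restricted to $s'\le t$. If $|f_t(\ii)|=1$, then $f_t$ is a unimodular constant and $\LL(f)=\infty$. Otherwise take $h=f_t$ and $x=f_t(\ii)$. By \eqref{sbscan}, \eqref{fincan}, Lemma \ref{lsc} and \eqref{cols},
\[
\LL(f)\ge\Delta(\Gamma_{H^{t,x}})\ge\Delta(\Gamma_t).
\]
Letting $t\to\infty$ gives $\LL(f)\ge\Delta(\Gamma_H)$.

\emph{Step 4: The upper bound.}
We may assume that $w(t)=\int|\Gamma_H(s,t)|^2ds$ is integrable. The contribution of $s<0$ gives
\[
w(t)\ge\tfrac12e^{-2\tau(t)}\big(\tr H(t)-2\delta(t)\big)\qquad(t>0).
\]
Since $\int_0^\infty\tr H=\infty$, this forces $\int_0^\infty\delta=\infty$. So there are $t_n\to\infty$ with $\delta(t_n)>0$ and $w(t_n)/\delta(t_n)\to0$.

Continue $H$ beyond $t_n$ by the constant $H(t_n)$, and let $x_n=p(H(t_n))$. For $s<t_n<s'$ the new kernel is $\Gamma_H(s,t_n)e^{-\delta(t_n)(s'-t_n)}$. By \eqref{sbscan}, \eqref{fincan} and \eqref{cols},
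\[
\LL\big(T(t_n,\cdot)[x_n]\big)=\Delta(\Gamma_{H^{t_n,x_n}})\le\Delta(\Gamma_H)+\frac{w(t_n)}{2\delta(t_n)} .
\]
By (a) and Montel's theorem, $T(t_n,\cdot)[x_n]\to f$ locally uniformly. Lemma \ref{lsc} gives $\LL(f)\le\Delta(\Gamma_H)$. \qed

\section{Appendix}\label{s:app}

\subsection{Semicontinuity}

\begin{lemma}\label{lsc}
Every Schur function $h$ satisfies $\LL(h)\ge\phi(h(\zeta))$. The functional $\LL$ is lower semicontinuous under locally uniform convergence.
\end{lemma}

\begin{proof}
Composing with $m_{-\zeta}$, we may take $\zeta=0$. The function
\[
\phi(x)=-\log\det\begin{pmatrix}I&x\\x^*&I\end{pmatrix}
\]
is convex and continuous from the contractions to $[0,\infty]$. By Jensen's inequality, $\phi(h(z))\le\int\phi(h)\,d\Pois(z)$ for $z\in\D$. The case $z=0$ is the first claim. Averaging over $|z|=s<1$ gives
\[
\int\phi(h(s\xi))\,d\UNIF(\xi)\le\LL(h).
\]
By Fatou's lemma, $\LL(h)$ is the supremum of these integrals over $s<1$. By Fatou's lemma again, each of them is lower semicontinuous in $h$.
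\end{proof}

\subsection{Mixtures of Poisson measures}
The following fact is well known; see \cite{BW} for a stronger, discrete version.

\begin{lemma}\label{BW}
A probability measure on $\T$ with a positive continuous density equals $\int\Pois(\zeta)\,d\lambda(\zeta)$ for some probability measure $\lambda$ on $\D$.
\end{lemma}

\begin{proof}
Let $g$ be positive and continuous. The functions $g_s=\int P_{s\xi}\,g(\xi)\,d\UNIF(\xi)$ are mixtures of Poisson kernels. They have the same integral as $g$ and tend to $g$ uniformly as $s\to1$. For $s$ close to $1$, the function $g-g_s/2$ is thus positive and continuous, with half the integral of $g$. Repeat the construction on this remainder and add up the mixing measures.
\end{proof}

\end{document}
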